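# EXACT ORDERS OF APPROXIMATION BY GENERALIZED TRANSLATION NETWORKS FOR FUNCTIONS OF MIXED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks with one hidden layer of $n$ neurons, an activation function of $d$ variables, and unrestricted parameters. The target functions have $s>d$ variables and dominating mixed smoothness of positive integer orders $r_1,\dots,r_s$. For $1<p<\infty$, the best order of $L^p$ approximation that any activation function can provide is exactly $n^{-\alpha}(\log n)^{\alpha\max(\nu-1,0)}$. Here $\alpha$ solves $\sum_i(1-r_i/\alpha)_+=d$, and $\nu$ counts the $r_i$ equal to $\alpha$. If $\nu=0$, this also holds for $p=1,\infty$. In particular, for the norm printed in Mhaskar's 1996 paper, a specially constructed activation function improves the order $n^{-r/s}$ to $n^{-rs/(s-d)}$, and none does better. We also find the best exponent for every Sobolev class defined by a finite, downward closed set of derivatives containing those of first order.

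## 1. Introduction.

A generalized translation network is a linear combination of $n$ functions $\phi(A\mathbf x+\mathbf b)$, where $\mathbf x\in\mathbf R^s$ and the activation function $\phi$ has $d\le s$ variables. Mhaskar [12] proved that, for a wide class of smooth $\phi$, these networks approximate the unit ball of a Sobolev space of order $r$ within $\mathcal O(n^{-r/s})$. He conjectured a lower bound of the same order.

For the isotropic class, defined by the derivatives of total order at most $r$, the limit of improvement is known. If $d<s$, no activation function gives a better order than $n^{-r/(s-d)}$, and a specially constructed one attains it. For $d=1$ this goes back to Maiorov [10] and to Maiorov and Pinkus [11]. The general case is due to Geuchen, Salanevich, Schavemaker and Voigtlaender [7].

Our starting point is formula (2.3) of [12], which defines the norm by the derivatives of order at most $r$ *in each variable*. The surrounding text indicates that the isotropic class was intended. The formula itself defines the class of dominating mixed smoothness, which underlies sparse grids and hyperbolic cross approximation. For $1<p<\infty$, the Kolmogorov widths of this class have the order $n^{-r}(\log n)^{(s-1)r}$; see [6]. Networks with standard activation functions have been studied on such classes in [1, 13, 16], among other places. We know of no earlier determination of the best order over all activation functions, which is also the order of approximation by sums of $n$ ridge functions of $d$ variables.

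In this paper, we find that order, allowing a different smoothness $r_i$ in each variable. The exponent of the widths is $\min r_i$, but the exponent for networks is larger and depends on at least $d+1$ of the $r_i$. A logarithm occurs only when at least two of the $r_i$ equal this exponent. If even one does, treating the dyadic pieces of the target function separately loses a logarithm. We recover it by making one set of weights serve an unbounded number of scales, with the help of a lemma on one-sided Diophantine approximation.

The results are stated in Section 2 and proved in Section 3.

## 2. Main Results.

Let $1\le d<s$ and $n\ge2$ be integers. For $\phi:\mathbf R^d\to\mathbf R$, let $\Pi_{\phi;n}$ be the set of functions
$$\mathbf x\mapsto\sum_{k=1}^n a_k\phi(A_k\mathbf x+\mathbf b_k),\qquad a_k\in\mathbf R,\quad A_k\in\mathbf R^{d\times s},\quad \mathbf b_k\in\mathbf R^d .$$
The $A_k$ are the *weights* and the $\mathbf b_k$ the *thresholds*. We write $\|\cdot\|_p$ for the norm of $L^p([-1,1]^s)$. Inequalities between vectors are coordinatewise, and $|\mathbf t|:=\sum|t_i|$. The maximum norm is $|\mathbf t|_\infty$, and the unit vectors are $\mathbf e_i$.

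A finite set $\Gamma\subset\mathbf Z_+^s$ is *admissible* if it contains every $\mathbf e_i$, and if $0\le\mathbf k'\le\mathbf k\in\Gamma$ implies $\mathbf k'\in\Gamma$. Put
$$\|f\|_{\Gamma,p}:=\sum_{\mathbf k\in\Gamma}\|D^{\mathbf k}f\|_p,\qquad E_{\phi;n}(\Gamma,p,q):=\sup_{\|f\|_{\Gamma,p}\le1}\ \inf_{G\in\Pi_{\phi;n}}\|f-G\|_q. \tag{2.1}$$
For $p=\infty$ the derivatives are required to be continuous. Mixed smoothness $\mathbf r=(r_1,\dots,r_s)$ corresponds to $\Gamma_{\mathbf r}:=\{\mathbf k:0\le\mathbf k\le\mathbf r\}$. The letter $c$ stands for positive constants, not always the same, that depend only on $s,d,\Gamma,p,q$ unless we say otherwise.

One activation function will serve for all the classes. Following the idea of [11] and [7], list the polynomials in $d$ variables with rational coefficients as $P_1,P_2,\dots$. Fix $\phi^*\in C^\infty(\mathbf R^d)$ such that
$$\phi^*(\mathbf y)=e^{y_1+\dots+y_d},\qquad \phi^*(\mathbf y+3k\mathbf e_1)=P_k(\mathbf y),\qquad \mathbf y\in[-1,1]^d,\ k\ge1. \tag{2.2}$$
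This function satisfies the hypotheses of [12, Theorem 2.1].

Our main theorem is the following.

**THEOREM 2.1.** *Let $r_1\le\dots\le r_s$ be positive integers. Let $\alpha>0$ be the unique solution of*
$$\sum_{i=1}^s\Big(1-\frac{r_i}{\alpha}\Big)_+=d, \tag{2.3}$$
*and let $\nu$ be the number of indices with $r_i=\alpha$. If $1<q\le p<\infty$, then every locally bounded Borel function $\phi$ satisfies*
$$E_{\phi;n}(\Gamma_{\mathbf r},p,q)\ge c\,n^{-\alpha}(\log n)^{\alpha\max(\nu-1,0)}, \tag{2.4}$$
*while*
$$E_{\phi^*;n}(\Gamma_{\mathbf r},p,q)\le c\,n^{-\alpha}(\log n)^{\alpha\max(\nu-1,0)}. \tag{2.5}$$
*If $\nu=0$, both estimates hold for $1\le q\le p\le\infty$.*

Equation (2.3) is equivalent to
$$\alpha=\min_{d<\ell\le s}\frac{r_1+\dots+r_\ell}{\ell-d}.$$
If every $r_i$ equals $r$, then $\alpha=rs/(s-d)$ and $\nu=0$. The exact order is then $n^{-rs/(s-d)}$ for all $1\le q\le p\le\infty$, the same as for the much smaller isotropic class of order $rs$. For $d=1$ and $1<q\le p<\infty$, the vectors $\mathbf r=(1,1)$ and $(1,1,2)$ both give $n^{-2}$, and $(1,1,2,2)$ gives $n^{-2}\log^2n$.

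When $\nu\le1$, the bound (2.4) can also be deduced from [7] by freezing some variables. The new assertions are (2.5) and the logarithmic factor in (2.4).

The exponent can be found for any admissible $\Gamma$. For $\mathbf t\ge0$, let
$$h(\mathbf t):=\max_{\mathbf k\in\Gamma}\mathbf k\cdot\mathbf t,\qquad \sigma(\mathbf t):=\text{the sum of the $s-d$ smallest coordinates of }\mathbf t,$$
and define
$$\alpha:=\min\{h(\mathbf t):\mathbf t\ge0,\ \sigma(\mathbf t)=1\},\qquad T:=\{\mathbf t\ge0:h(\mathbf t)=\alpha\sigma(\mathbf t)\},\qquad \nu:=\dim T-1. \tag{2.6}$$
The function $h-\alpha\sigma$ is nonnegative and is a maximum of finitely many linear forms, so $T$ is a convex polyhedral cone. We will see that for $\Gamma_{\mathbf r}$ these values of $\alpha$ and $\nu$ agree with those in Theorem 2.1.

**THEOREM 2.2.** *Let $\Gamma$ be admissible, let $\alpha,\nu$ be given by (2.6), and let $1\le q\le p\le\infty$. For every locally bounded Borel function $\phi$,*
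$$E_{\phi;n}(\Gamma,p,q)\ge c\,n^{-\alpha},\qquad\text{while}\qquad E_{\phi^*;n}(\Gamma,p,q)\le c\,n^{-\alpha}(\log n)^{(\alpha+1)\nu}. \tag{2.7}$$
*If $\Gamma=\{k\mathbf e_i:0\le k\le r_i,\ 1\le i\le s\}$ with $1\le r_1\le\dots\le r_s$, then $1/\alpha=\sum_{i>d}1/r_i$, and the logarithm can be omitted.*

Thus, for the classical anisotropic classes, the $d$ roughest variables have no effect on the order. For the isotropic class, $\alpha=r/(s-d)$ and $\nu=0$, and we recover the order in [7]. The lower bounds in both theorems remain valid if each neuron has its own activation function, chosen with knowledge of the target.

For comparison, we record what the hypotheses of [12] guarantee by themselves. The upper bound is Mhaskar's construction applied to a hyperbolic cross.

**PROPOSITION 2.3.** *Let $\mathbf r=(r,\dots,r)$ and $1<p<\infty$. Let $\phi$ be $C^\infty$ near a point $\mathbf b$, with $D^{\mathbf k}\phi(\mathbf b)\ne0$ for all $\mathbf k\ge0$. Then*
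$$E_{\phi;n}(\Gamma_{\mathbf r},p,p)\le c\,n^{-r}(\log n)^{(s-1)r}. \tag{2.8}$$
*If $2\le p<\infty$ and $\phi(\mathbf y)=e^{y_1+\dots+y_d}$, the reverse inequality holds with another constant.*

We outline the proofs and their sources. The target function is split into polynomials of degree at most $2^{j_i}$ in $x_i$. Each of these needs $\mathcal O(2^{\sigma(\mathbf j)})$ neurons, by the difference quotients used in [12] and in bounds for the border rank of a monomial [9]. This suffices when $\nu=0$.

When $\nu\ge1$, many pieces must share their weights. That a limit of spans can be larger than the span of the limiting configuration is familiar from the theory of border rank [2]. We obtain the limits we need from weights indexed by a Chebyshev lattice in the sense of [4]. The lattice is found by following an orbit of diagonal matrices, as in [5], with an averaging argument of Minkowski–Hlawka type at each step.

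The lower bounds count sign vectors, as in [10]. The additional ingredient is that the Fourier coefficients of a neuron in a rectangular box lie in a space whose dimension is controlled by the $d$ longest sides of the box.

## 3. Proofs.

Besides elementary facts about lattices [3], we use three known results. The first is a special case of the Marcinkiewicz multiplier theorem [14, §1.5]. The others are due to Warren [15] and Hoffman [8].

**PROPOSITION 3.1.** (a) *Let $1<p<\infty$, $I\subseteq\{1,\dots,s\}$, and $\psi_i\in C_c^\infty(\mathbf R\setminus\{0\})$ for $i\in I$. If $|a_{\mathbf j}|\le1$ for $\mathbf j\in\mathbf Z_+^I$, then $\sum_{\mathbf j}a_{\mathbf j}\prod_{i\in I}\psi_i(2^{-j_i}k_i)$ is a Fourier multiplier on $L^p$ of the $s$-torus, with norm bounded independently of the $a_{\mathbf j}$.*

(b) *A list of $M\ge Q$ real polynomials in $Q$ variables, of degree at most $e_0\ge1$, takes at most $(4e\,e_0M/Q)^Q$ sign vectors in $\{-1,1\}^M$.*

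(c) *If a cone is defined by finitely many linear inequalities $l_i\le0$, the distance from $\mathbf t$ to the cone is at most a constant times $\max_i l_i(\mathbf t)_+$.*

Smooth functions are dense for the norms in (2.1), by dilation and mollification. In the upper bounds we therefore assume that $f$ is smooth. For $\mathbf j\in\mathbf Z_+^s$, let $\mathcal B(\mathbf j)$ be the set of monomials of degree at most $2^{j_i}$ in each $x_i$. The next lemma is standard (cf. [6]); the passage to periodic functions follows [12].

**LEMMA 3.2.** *If $\|f\|_{\Gamma,p}\le1$, then $f=\sum_{\mathbf j\ge0}f_{\mathbf j}$ in $L^p$, where $f_{\mathbf j}\in\operatorname{span}\mathcal B(\mathbf j)$ and*
$$\|f_{\mathbf j}\|_p\le c\,2^{-h(\mathbf j)}. \tag{3.1}$$
*If $\Gamma=\Gamma_{\mathbf r}$ and $1<p<\infty$, then also*
$$\Big\|f-\sum_{\mathbf r\cdot\mathbf j\le u}f_{\mathbf j}\Big\|_p\le c\,2^{-u},\qquad u\ge0. \tag{3.2}$$

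**Proof.** Extend $f$ in one variable at a time, by a reflection of sufficiently high order and a smooth cutoff, to a function supported in $[-3/2,3/2]^s$. Each step commutes with differentiation in the other variables. Since $\Gamma$ is downward closed, each step is bounded for the $\Gamma$-norm.

Put $F(\mathbf t):=f(2\cos t_1,\dots,2\cos t_s)$. On the support of $F$, the substitution acts coordinatewise and has derivatives bounded away from zero. Hence the periodic $L^p$ norms of $D^{\mathbf k}F$, $\mathbf k\in\Gamma$, are at most $c$.

Let $\chi$ be smooth and even, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Set $\chi_0:=\chi$ and $\chi_j(k):=\chi(2^{-j}k)-\chi(2^{1-j}k)$ for $j\ge1$. Let $F_{\mathbf j}$ be obtained from $F$ by the multiplier $\prod_i\chi_{j_i}$. It is even in each variable, so it corresponds to a polynomial $f_{\mathbf j}\in\operatorname{span}\mathcal B(\mathbf j)$.

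Let $\mathbf a\in\Gamma$ and $I:=\{i:j_i>0\}$, and put $\psi_l(t):=(\chi(t)-\chi(2t))/(\mathrm it)^{a_l}$. Then $F_{\mathbf j}$ is obtained from $\prod_{i\in I}\partial_i^{a_i}F$ by the multiplier
$$2^{-\mathbf a\cdot\mathbf j}\prod_{i\in I}\psi_i(2^{-j_i}k_i)\prod_{i\notin I}\chi(k_i).$$
By Poisson summation, its kernel has $L^1$ norm at most $c2^{-\mathbf a\cdot\mathbf j}$. This proves (3.1) and the convergence of the series. For (3.2), take $\mathbf a=\mathbf r$, group the omitted terms according to $I$, and apply Proposition 3.1(a). ■

Let $S$ be a finite set of monomials. All distances in the following two definitions are uniform on $[-1,1]^s$.

We say that $S$ has *cost at most $n$* if, for every $\epsilon>0$, there are $A_1,\dots,A_n\in\mathbf R^{d\times s}$ such that each member of $S$ is within $\epsilon$ of a sum $\sum_kg_k(A_k\mathbf x)$ with polynomials $g_k$. Cost is subadditive under unions. We may scale each $A_k$ to map the cube into $[-1,1]^d$. Thus, by (2.2),
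$$\text{if $S$ has cost at most $n$, then }\operatorname{span}S\text{ lies in the uniform closure of }\Pi_{\phi^*;n}. \tag{3.3}$$

We say that $S$ is *served by $n$ directions* if, for every $\epsilon>0$, there are real linear forms $l_1,\dots,l_n$ such that each member of $S$, of degree $\lambda$ say, is within $\epsilon$ of $\operatorname{span}\{l_1^\lambda,\dots,l_n^\lambda\}$.

**LEMMA 3.3.** *Let $S$ be served by $n$ directions.*

(a) *For an integer $u\ge0$, the products of members of $S$ with $1,x_i,\dots,x_i^u$ are served by $(u+1)n$ directions.*

(b) *Any finite set of products of members of $S$ with monomials in $d-1$ fixed variables has cost at most $n$.*

*Consequently, $\mathcal B(\mathbf j)$ has cost at most $c2^{\sigma(\mathbf j)}$.*

**Proof.** Part (a) follows from
$$l^\lambda x_i^g=\frac{\lambda!}{(\lambda+g)!}\lim_{\delta\to0}\delta^{-g}\sum_{a=0}^g(-1)^{g-a}\binom ga(l+a\delta x_i)^{\lambda+g}.$$
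For (b), let the rows of $A_k$ be $l_k$ and the $d-1$ coordinate forms. For the last assertion, order the variables so that $j_1\ge\dots\ge j_s$. The powers of $x_d$ are served by one direction. Apply (a) to $x_{d+1},\dots,x_s$, and then (b) to $x_1,\dots,x_{d-1}$. ■

The next two lemmas save the logarithm. In them, constants depend only on $m$. The volume of the box in (3.4) grows like $\rho^m$, so Minkowski's theorem rules out a symmetric version when $\rho$ is large.

**LEMMA 3.4.** *For each integer $m\ge1$ there are $\eta_0,C_0>0$ with the following property. If $\rho\ge2$ and $R\ge C_0\rho$, there is $\boldsymbol\xi\in\mathbf R^m$ such that, for every integer $t\ge1$, the system*
$$0\le y\le\eta_0R^{mt},\qquad -\eta_0R^{-t}\le v_i+y\xi_i\le\eta_0\rho R^{-t}\quad(1\le i\le m) \tag{3.4}$$
*has no nonzero solution $(\mathbf v,y)\in\mathbf Z^m\times\mathbf Z$.*

**Proof.** Write points of $\mathbf R^{m+1}$ as $\mathbf w=(\mathbf w',y)$, and define the linear maps
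$$U_{\boldsymbol\zeta}\mathbf w:=(\mathbf w'+y\boldsymbol\zeta,\,y),\qquad W\mathbf w:=(R\mathbf w',\,R^{-m}y).$$
Both have determinant $1$. Let $0<\eta<1/(4m)$ be a constant to be chosen. Call a lattice $\Lambda$ of determinant $1$ *separated* if $|\mathbf w|_\infty>\eta$ for all its nonzero points. Call it *good* if, in addition, the dual lattice $\Lambda^*$ contains a vector with last coordinate $1$ and all other coordinates in $[1/\rho,3/\rho]$.

*Step 1. If $\Lambda$ is separated, then $WU_{\boldsymbol\zeta}\Lambda$ is good for some $|\boldsymbol\zeta|_\infty\le1/2$.*

Put $X:=R/\rho\ge C_0$ and $\mathbf a:=(2,\dots,2,0)$. We first find a primitive $\mathbf u\in\Lambda^*$ with $|\mathbf u-X\mathbf a|_\infty\le X/8$.

By Mahler's compactness theorem, $\Lambda^*$ has a basis of length bounded in terms of $m$ and $\eta$. Approximating a large fixed multiple of $\mathbf a$ by a point of $\Lambda^*$, we obtain a primitive vector $\mathbf u_1$ of bounded length whose ray passes within $1/16$ of $\mathbf a$. Take a basis vector not parallel to $\mathbf u_1$. The points of $\Lambda^*$ in the plane of these two vectors have a basis $\mathbf u_1,\mathbf u_2$, with $\mathbf u_2$ in the parallelogram that the two vectors span. Every $k\mathbf u_1+\mathbf u_2$, $k\in\mathbf Z$, is primitive. If $C_0$ is large in terms of $m$ and $\eta$, one of these vectors is the required $\mathbf u=(\mathbf u',u_{m+1})$.

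The hyperplane
$$\{\boldsymbol\zeta\in\mathbf R^m:\ \mathbf u'\cdot\boldsymbol\zeta=u_{m+1}-R^{-m}\}$$
is within distance $1/4$ of the origin. Choose $\boldsymbol\zeta$ uniformly from the disc of radius $1/4$ in this hyperplane, centered at its point nearest the origin. For $m=1$ the disc is a point. We have
$$\mathbf u\cdot\mathbf w=(\mathbf u'/R)\cdot R(\mathbf w'+y\boldsymbol\zeta)+R^{-m}y. \tag{3.5}$$
Thus $(\mathbf u'/R,1)$ is a dual vector of $WU_{\boldsymbol\zeta}\Lambda$ of the required form. It remains to show that this lattice is separated with positive probability.

If it is not, some nonzero $\mathbf w\in\Lambda$ satisfies
$$|\mathbf w'+y\boldsymbol\zeta|_\infty\le\eta/R,\qquad |y|\le\eta R^m. \tag{3.6}$$
The integer (3.5) then has modulus less than $1$, so it is zero. It follows that $|y|\le Y_0:=3m\eta R^m/\rho$. Also $|\mathbf w'|_\infty\le(|y|+\eta)/2$. Since $\Lambda$ is separated, $|\mathbf w|_\infty=|y|>\eta$. For a given such $\mathbf w$, the probability of (3.6) is at most $c(\eta/(R|y|))^{m-1}$.

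Because $\mathbf u$ is primitive, the determinant of the $m$-dimensional lattice $\Lambda\cap\mathbf u^\perp$ is the Euclidean length of $\mathbf u$, which is at least $X$. Consider its points with $|\mathbf w|_\infty\le Y$, where $Y\ge\eta$.

If these points span $\mathbf u^\perp$, their number is at most $cY^m/X$. Indeed, their convex hull can be triangulated using all of them as vertices, and each simplex has volume at least $X/m!$. If they do not span, separation bounds their number by $c(Y/\eta)^{m-1}$; for $m=1$ there is then no nonzero point.

Now sum over the ranges $Y/2<|y|\le Y$, with $Y=2^{-i}Y_0\ge\eta$. The probability of failure is at most
$$c(\eta/R)^{m-1}Y_0/X+cR^{-1}\log R\le c\eta^m+cR^{-1}\log R,$$
where $c$ does not depend on $\eta$. Choosing first $\eta$ small and then $C_0$ large completes Step 1.

*Step 2. Let $\eta_0:=\eta/(6m)$. If $\Lambda$ is good and $|\boldsymbol\zeta|_\infty\le1$, then $U_{\boldsymbol\zeta}\Lambda$ has no nonzero point in $[-\eta_0,\eta_0\rho]^m\times[0,\eta_0]$.*

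A point of this box comes from some $\mathbf w\in\Lambda$ with $-2\eta_0\le w_i\le2\eta_0\rho$ for $i\le m$, and $0\le y\le\eta_0$. Let $(u_1,\dots,u_m,1)$ be the dual vector in the definition of a good lattice. The integer $\sum u_iw_i+y$ has modulus at most $(6m+1)\eta_0<1$, so it vanishes. Hence $\sum u_iw_i\le0$. Each term is at least $-6\eta_0/\rho$, and so $w_i\le6m\eta_0$ for all $i\le m$. Thus $|\mathbf w|_\infty\le\eta$, and $\mathbf w=0$.

*Step 3.* Starting from $\Lambda_0=\mathbf Z^{m+1}$, Step 1 gives good lattices $\Lambda_t=WU_{\boldsymbol\zeta_t}\Lambda_{t-1}$ for $t\ge1$. Put
$$\boldsymbol\xi:=\sum_{i\ge1}R^{-(m+1)(i-1)}\boldsymbol\zeta_i.$$
Since $WU_{\boldsymbol\zeta}=U_{R^{m+1}\boldsymbol\zeta}W$, we have
$$W^tU_{\boldsymbol\xi}\mathbf Z^{m+1}=U_{\boldsymbol\zeta}\Lambda_t,\qquad \boldsymbol\zeta=\sum_{i>t}R^{-(m+1)(i-1-t)}\boldsymbol\zeta_i,\qquad|\boldsymbol\zeta|_\infty\le1.$$
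Step 2 now excludes nonzero solutions of (3.4). ■

**LEMMA 3.5.** *Let $m\ge1$, $\rho\ge2$ and $B_1,\dots,B_m\ge1$. Let $S$ consist of the monomials $x_0^{a_0}x_1^{a_1}\cdots x_m^{a_m}z^g$, with total degree denoted by $\lambda$, for which some real $\tau\ge1$ satisfies*
$$g\le\tau^m\le B_i/\tau,\qquad a_i\le B_i/\tau,\qquad\lambda\le\rho B_i/\tau\qquad(1\le i\le m). \tag{3.7}$$
*Then $S$ is served by at most $cB_1\cdots B_m\log\rho$ directions.*

**Proof.** Let $R=2^u$ be the least power of two with $R\ge C_0\rho$, and take $\boldsymbol\xi$ from Lemma 3.4. Each $\tau\ge1$ satisfies
$$2^bR^t\le\tau<2^{b+1}R^t$$
for some integers $0\le b<u$ and $t\ge0$. Since $u\le c\log\rho$, it suffices to serve the monomials arising from one value of $b$ by $cB_1\cdots B_m$ directions. If there are any such monomials, then $B_i2^{-b}\ge1$ for all $i$.

The monomials with $t=0$ are handled by Lemma 3.3(a), starting from the powers of $x_0$. We treat all $t\ge1$ at once. Put
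$$Q:=\lceil2^{m(b+1)+1}/\eta_0\rceil,\qquad N_i:=\lceil3B_i2^{-b}/\eta_0\rceil,$$
and let $k_i$ be an integer nearest to $N_i\xi_i$. The lattice
$$\Lambda:=\{(N_1v_1+k_1y,\dots,N_mv_m+k_my,\ Qy):(\mathbf v,y)\in\mathbf Z^{m+1}\}$$
has index $QN_1\cdots N_m\le cB_1\cdots B_m$ in $\mathbf Z^{m+1}$. We claim that, for each $\tau$ under consideration,
$$\Lambda\cap\Big(\prod_{i=1}^m[-B_i/\tau,\ 2\rho B_i/\tau]\times[0,2\tau^m]\Big)=\{0\}. \tag{3.8}$$
Indeed, a point $\mathbf w$ of the intersection has $0\le y\le\eta_0R^{mt}$, and
$$|w_i-N_i(v_i+y\xi_i)|\le y/2\le\tau^m\le B_i/\tau.$$
Therefore $-2B_i/\tau\le N_i(v_i+y\xi_i)\le3\rho B_i/\tau$. This implies (3.4), and so $\mathbf w=0$.

Let $\Theta$ be the group of all $\boldsymbol\theta\in(\mathbf R/2\pi\mathbf Z)^{m+1}$ with $e^{\mathrm i\mathbf w\cdot\boldsymbol\theta}=1$ for every $\mathbf w\in\Lambda$. Its order is the index of $\Lambda$. For $\mathbf w\in\mathbf Z^{m+1}$, the mean of $e^{\mathrm i\mathbf w\cdot\boldsymbol\theta}$ over $\Theta$ is $1$ if $\mathbf w\in\Lambda$, and $0$ otherwise. With $\gamma_i:=2\cos\theta_i$ and $\delta>0$, our directions are
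$$l_{\boldsymbol\theta}:=\gamma_1\cdots\gamma_m\,(x_0+\delta\gamma_{m+1}z)+\sum_{i=1}^mx_i\prod_{\substack{1\le k\le m\\k\ne i}}\gamma_k,\qquad\boldsymbol\theta\in\Theta.$$
In $l_{\boldsymbol\theta}^\lambda$, the coefficient of $x_0^{a_0'}\cdots x_m^{a_m'}z^{g'}$ is a multinomial coefficient times
$$\delta^{g'}\,\gamma_{m+1}^{g'}\prod_{i=1}^m\gamma_i^{\lambda-a_i'}. \tag{3.9}$$
This is an even trigonometric polynomial in $\boldsymbol\theta$. Its frequencies $\boldsymbol\omega'$ satisfy $|\omega_i'|\le\lambda-a_i'$ for $i\le m$, and $|\omega'_{m+1}|\le g'$.

Fix one of the monomials to be served, and put $\boldsymbol\omega:=(\lambda-a_1,\dots,\lambda-a_m,g)$. Consider
$$\frac{\delta^{-g}}{|\Theta|}\sum_{\boldsymbol\theta\in\Theta}\cos(\boldsymbol\omega\cdot\boldsymbol\theta)\,l_{\boldsymbol\theta}^\lambda. \tag{3.10}$$
The terms with $g'>g$ tend to zero with $\delta$. If $g'\le g$, every frequency $\boldsymbol\omega'$ of (3.9) satisfies
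$$-a_i\le\omega_i-\omega_i'\le2\lambda\quad(i\le m),\qquad0\le\omega_{m+1}-\omega'_{m+1}\le2g.$$
By (3.7) and (3.8), only $\boldsymbol\omega'=\boldsymbol\omega$ survives the averaging. This requires $g'=g$ and $a_i'\le a_i$ for $1\le i\le m$.

Thus, as $\delta\to0$, (3.10) tends to a positive multiple of the chosen monomial plus a combination of other monomials. These others have the same $\lambda$ and $g$, satisfy (3.7) with the same $\tau$, and have a smaller value of $a_1+\dots+a_m$. Induction on this sum shows that the distance from each of our monomials to $\operatorname{span}\{l_{\boldsymbol\theta}^\lambda\}$ tends to zero. There are finitely many monomials, so one small $\delta$ works for all of them. ■

We turn to the lower bounds, where trigonometric polynomials have period $2$. Fix a smooth even function $\psi$, equal to $1$ for $3\le|t|\le5$ and to $0$ unless $5/2<|t|<6$. Let $V_{\mathbf j}$ be the operator on $L^1([-1,1]^s)$ that multiplies the coefficient of $e^{\mathrm i\pi\mathbf k\cdot\mathbf x}$ by $\prod_i\psi(2^{-j_i}k_i)$. These operators are self-adjoint and uniformly bounded on $L^1$. For a finite set $J$ of indices, Proposition 3.1(a) with random signs and Khintchine's inequality give
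$$\sum_{\mathbf j\in J}\|V_{\mathbf j}F\|_1\le|J|^{1/2}\Big\|\Big(\sum_{\mathbf j\in J}|V_{\mathbf j}F|^2\Big)^{1/2}\Big\|_1\le c|J|^{1/2}\|F\|_q,\qquad1<q<\infty. \tag{3.11}$$

**LEMMA 3.6.** *There is $\eta_1>0$, depending only on $s$ and $d$, with the following property. Let $J$ be a nonempty set of indices $0\le\mathbf j\le\mathbf j^*$ with a common value of $|\mathbf j|$. Put*
$$M:=|J|2^{|\mathbf j|},\qquad\Delta:=2^{|\mathbf j^*|-\sigma(\mathbf j^*)}.$$
*If $n\Delta\le\eta_1M$, there are real trigonometric polynomials $g_{\mathbf j}=V_{\mathbf j}g_{\mathbf j}$ with $\|g_{\mathbf j}\|_\infty\le1$, such that $f:=\sum_{\mathbf j\in J}g_{\mathbf j}$ satisfies*
$$\sum_{\mathbf j\in J}\|V_{\mathbf j}(f-G)\|_1\ge c|J| \tag{3.12}$$
*for every $G(\mathbf x)=\sum_{k=1}^n\phi_k(A_k\mathbf x)$, with $A_k\in\mathbf R^{d\times s}$ and locally bounded Borel functions $\phi_k$.*

**Proof.** Let $X_{\mathbf j}$ be the grid $\prod_i2^{1-j_i}\mathbf Z$ modulo $2$, which has $2^{|\mathbf j|}$ points. Define
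$$\mathcal LG:=\big(V_{\mathbf j}G(\mathbf u)\big)_{\mathbf j\in J,\ \mathbf u\in X_{\mathbf j}}\in\mathbf R^M.$$
This map is continuous on $L^1$. We first find $\boldsymbol\varepsilon\in\{-1,1\}^M$ such that, for all $G$ as in the statement,
$$|\boldsymbol\varepsilon-\mathcal LG|\ge M/4. \tag{3.13}$$

Order the variables so that $j_1^*\ge\dots\ge j_s^*$, and write $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbf R^d\times\mathbf R^{s-d}$. It suffices to treat an $L^1$-dense set of functions $G$. Continuous functions are dense in $L^1$ of the image under $A_k$ of Lebesgue measure on the cube, so we may take each $\phi_k$ continuous. We may then perturb $A_k$ to make its first $d$ columns independent. By the Stone–Weierstrass theorem, we may finally suppose that the $k$-th summand is a finite combination of functions
$$\exp\big(\mathbf v\cdot(\mathbf x'+C_k\mathbf x'')\big),\qquad\mathbf v\in\mathbf R^d,$$
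with a fixed $d\times(s-d)$ matrix $C_k$.

Each coordinate of $\mathcal L$ is integration against a real trigonometric polynomial of degree at most $N_i:=6\cdot2^{j_i^*}$ in $x_i$. We have
$$\int_{-1}^1e^{\xi x}e^{\mathrm i\pi kx}\,dx=\frac{2(-1)^k\sinh\xi}{\xi+\mathrm i\pi k}.$$
Taking a common denominator gives
$$\mathcal L(e^{\boldsymbol\xi\cdot\mathbf x})=\mathbf p(\boldsymbol\xi)\prod_{i=1}^s\frac{\sinh\xi_i}{\xi_i\prod_{k=1}^{N_i}(\xi_i^2+\pi^2k^2)}, \tag{3.14}$$
where $\mathbf p$ is an $\mathbf R^M$-valued polynomial of degree at most $2N_i$ in $\xi_i$.

Substitute $\boldsymbol\xi=(\mathbf v,C_k^T\mathbf v)$. Since the $N_i$ are nonincreasing, the degree of $\mathbf p$ in $v_i$ is at most $2sN_i$. Its expansion in powers of $\mathbf v$ thus has at most $cN_1\cdots N_d\le c\Delta$ coefficient vectors. Each is a polynomial of degree at most $c\Delta$ in the entries of $C_k$.

Form a matrix $Z$ whose columns are these vectors, for $k=1,\dots,n$, together with the vector of ones. It has $P\le cn\Delta$ columns and depends polynomially on $Q=nd(s-d)$ variables. The product in (3.14) is a scalar, so $\mathcal LG$ lies in the column space of $Z$. For small $\eta_1$, we have $P,Q\le M$.

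We count the sign vectors $\boldsymbol\varepsilon'\in\{-1,1\}^M$ that occur in these column spaces. If $\boldsymbol\varepsilon'$ occurs, the polyhedron
$$\{\mathbf y\in\operatorname{range}Z:\ \varepsilon_i'y_i\ge1\text{ for all }i\}$$
is nonempty and contains no line, so it has a vertex. A vertex has the form $Z_{\cdot,I'}Z_{I,I'}^{-1}\boldsymbol\varepsilon'_I$, for sets $I$ of rows and $I'$ of columns with $|I|=|I'|=\operatorname{rank}Z$. Hence $\boldsymbol\varepsilon'$ is the sign vector of
$$\det(Z_{I,I'})\,Z_{\cdot,I'}\operatorname{adj}(Z_{I,I'})\,\boldsymbol\varepsilon'_I,$$
a list of $M$ polynomials of degree at most $cP\Delta$.

There are at most $(4eM/P)^P$ choices of $(I,I',\boldsymbol\varepsilon'_I)$. Since $P\le M\le2^s\Delta^s$, Proposition 3.1(b) allows at most $(2\Delta)^{cn}\le e^{cn\Delta}$ sign vectors for each choice. For small $\eta_1$, the total is at most $e^{M/10}$.

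By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Some $\boldsymbol\varepsilon$ therefore differs from every occurring $\boldsymbol\varepsilon'$ in more than $M/4$ places. This gives (3.13) when $\mathcal LG$ has no zero coordinate. Otherwise, add a small multiple of the vector of ones and pass to the limit.

To construct $f$, put
$$\Psi_N(x):=\cos(4\pi Nx)\Big(\frac{\sin(\pi Nx/2)}{N\sin(\pi x/2)}\Big)^2,\qquad g_{\mathbf j}(\mathbf x):=\sum_{\mathbf u\in X_{\mathbf j}}\varepsilon_{\mathbf j,\mathbf u}\prod_{i=1}^s\Psi_{2^{j_i}}(x_i-u_i).$$
The squared factor is a normalized Fejér kernel, whose $N$ translates by multiples of $2/N$ sum to $1$. Thus $\|g_{\mathbf j}\|_\infty\le1$ and $g_{\mathbf j}(\mathbf u)=\varepsilon_{\mathbf j,\mathbf u}$. The frequencies of $\Psi_N$ satisfy $3N<|k|<5N$. Hence $V_{\mathbf j}f=V_{\mathbf j}g_{\mathbf j}=g_{\mathbf j}$, and $\mathcal Lf=\boldsymbol\varepsilon$.

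Finally, Bernstein's inequality in $L^1$, applied in one variable at a time, gives
$$\sum_{\mathbf u\in X_{\mathbf j}}|V_{\mathbf j}F(\mathbf u)|\le c2^{|\mathbf j|}\|V_{\mathbf j}F\|_1.$$
With $F=f-G$, this turns (3.13) into (3.12). ■

We prove Theorem 2.2 first, since Theorem 2.1 uses it. In the upper bounds we may assume that $n$ is large.

**Proof of Theorem 2.2.** Choose $\mathbf t\in T$ with $\sigma(\mathbf t)=1$. Let $N\ge1$ be the least integer with $\eta_12^N\ge n$, and put $j_i:=\lceil Nt_i\rceil$. Since $\sigma(\mathbf j)\ge N$, Lemma 3.6 applies with $J=\{\mathbf j\}$ and $\mathbf j^*=\mathbf j$. It gives $f$ with $\|f-G\|_1\ge c$ for every $G\in\Pi_{\phi;n}$. By Bernstein's inequality,
$$\|f\|_{\Gamma,\infty}\le c2^{h(\mathbf j)}\le c2^{\alpha N}\le cn^\alpha.$$
This proves the lower bound.

For the upper bound we may take $q=p$. Put
$$w:=(h/\alpha+\sigma)/2,\qquad w':=(h/\alpha-\sigma)/2\ge0.$$
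On $T$, the function $w=\sigma=h/\alpha$ is both concave and convex, and is comparable to $|\mathbf t|$. Thus $T_1:=T\cap\{w=1\}$ is a polytope of dimension $\nu$.

Let $a,b\ge0$ be integers. Suppose that $a\le w(\mathbf j)<a+1$ and $b\le w'(\mathbf j)<b+1$. By Proposition 3.1(c), $\mathbf j$ is within $c(1+b)$ of $T$. Since $w$ is Lipschitz, it is also within $c(1+b)$ of $aT_1$. There are therefore at most $c(1+a)^\nu(1+b)^s$ such indices. Using $\sig=w-w'$ and $h=\alpha(w+w')$, we obtain
$$\sum_{w(\mathbf j)\le N}2^{\sigma(\mathbf j)}\le c2^NN^\nu,\qquad\sum_{w(\mathbf j)>N}2^{-h(\mathbf j)}\le c2^{-\alpha N}N^\nu.$$
By Lemmas 3.2 and 3.3 and by (3.3), $c2^NN^\nu$ neurons give an error at most $c2^{-\alpha N}N^\nu$. Taking the largest $N$ allowed by $n$ proves (2.7).

In the last case of the theorem, $h(\mathbf t)=\max r_it_i$. Since $\sigma$ is monotone, its maximum on $\{h\le1\}$ is attained at $t_i=1/r_i$. This gives the formula for $\alpha$. Put $j_i:=\lceil\alpha N/r_i\rceil$, and apply the multiplier $\prod_i\chi(2^{-j_i}k_i)$ to the function $F$ in the proof of Lemma 3.2. Telescoping over the variables bounds the error by $c\sum_i2^{-r_ij_i}\le c2^{-\alpha N}$. The resulting polynomial lies in the span of $\mathcal B(\mathbf j)$, which has cost at most $c2^N$. ■

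**Proof of Theorem 2.1.** The left side of (2.3) is continuous, vanishes for $\alpha\le r_1$, and then increases strictly to $s$. Hence $\alpha$ exists and is unique.

Let $L$, $K$ and $H$ be the sets of indices with $r_i<\alpha$, $r_i=\alpha$ and $r_i>\alpha$, respectively. For $i\in L$, put $\beta_i:=1-r_i/\alpha\in(0,1)$. Then $\sum_L\beta_i=d$, and so
$$m:=|L|-d\ge1,\qquad\sum_{i\in L}r_i=m\alpha. \tag{3.15}$$

For a set of indices $I\supseteq L$ and $\mathbf t\ge0$, let $\mu_I(\mathbf t)$ be the sum of the $d$ largest $t_i$ with $i\in I$. This is the maximum of $\sum_Ib_it_i$ subject to $0\le b_i\le1$ and $\sum_I b_i=d$. Start from $\boldsymbol\beta$, extended by zero. Move the amount $\min_L\min(\beta_i,1-\beta_i)$ from an index attaining $\min_Lt_i$ to one attaining $\max_It_i$. This shows that
$$\begin{aligned}\mathbf r\cdot\mathbf t-\alpha\big(|\mathbf t|-\mu_I(\mathbf t)\big)&=\alpha\Big(\mu_I(\mathbf t)-\sum_L\beta_it_i\Big)+\sum_H(r_i-\alpha)t_i\\&\ge c\Big(\max_It_i-\min_Lt_i+\sum_Ht_i\Big).\end{aligned} \tag{3.16}$$

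For $I=\{1,\dots,s\}$, the left side is $h-\alpha\sigma$. It vanishes exactly when $t_i=|\mathbf t|_\infty$ on $L$ and $t_i=0$ on $H$. These conditions define a cone of dimension $|K|+1$ on which $\sigma$ is not identically zero. The two definitions of $\alpha$ and $\nu$ therefore agree, and Theorem 2.2 settles the case $\nu=0$. From now on, $\nu\ge1$ and $1<q\le p<\infty$.

*The upper bound.* Let $J_N:=\{\mathbf j\ge0:\mathbf r\cdot\mathbf j\le\alpha N\}$. We show that
$$\bigcup_{\mathbf j\in J_N}\mathcal B(\mathbf j)\quad\text{has cost at most}\quad c2^NN^{\nu-1}. \tag{3.17}$$
By (3.2) and (3.3), this many neurons give an error at most $c2^{-\alpha N}$, which proves (2.5).

Fix $\kappa\in K$ and put $\mathbf v:=\sum_{i\in L}\mathbf e_i-m\mathbf e_\kappa$. Divide $J_N$ into *chains*, two indices being in the same chain if they differ by an integer multiple of $\mathbf v$. By (3.15), $\mathbf r\cdot\mathbf v=0$ and $\sum_iv_i=d$. Hence the following quantities are constant on each chain:
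$$u:=\max_Lj_i-\min_Lj_i,\qquad\sigma':=|\mathbf j|-\mu_L(\mathbf j),\qquad D:=(\alpha N-\mathbf r\cdot\mathbf j)+u+\sum_Hj_i.$$
By (3.16) with $I=L$,
$$\sigma'\le N-cD. \tag{3.18}$$

A chain is determined by the differences of its coordinates in $L$, its coordinates in $H$, the integer $\mathbf r\cdot\mathbf j$, and its coordinates in $K\setminus\{\kappa\}$. The last of these lie between $0$ and $N$. Thus at most $c(1+b)^sN^{\nu-1}$ chains have $D\le b+1$. In view of (3.18) and $u\le D$, summation over $b$ gives (3.17) once we show that the boxes of each chain together have cost at most
$$c(1+u)2^{\sigma'}. \tag{3.19}$$

First consider the members of a chain with $a:=j_\kappa-\min_Lj_i>0$. Each value of $a$ occurs at most once. Replacing one of the $d$ largest coordinates in $L$ by $j_\kappa$, when this increases their sum, shows that
$$\sigma(\mathbf j)\le\sigma'-(a-u)_+.$$
By Lemma 3.3, the sum of the costs of these boxes is bounded by (3.19).

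Now consider the members with $j_\kappa\le\min_Lj_i$. Order $L$ by decreasing $j_i$; the same order works throughout the chain. Set aside the first $d-1$ variables. Rename the other variables in $L$ as $x_0,x_1,\dots,x_m$, relabel their coordinates $j_i$ accordingly, and call the $\kappa$-th variable $z$. Put
$$\tau:=2^{j_\kappa/m},\qquad B_i:=\tau2^{j_i}\quad(1\le i\le m),\qquad\rho:=(m+2)2^u.$$
The number $\tau$ varies along the chain, but $B_1,\dots,B_m$ and $\rho$ do not.

Every monomial of $\mathcal B(\mathbf j)$ involving only $x_0,\dots,x_m,z$ satisfies (3.7). By Lemma 3.5, all these monomials, for all the members under consideration, are served by $c(1+u)B_1\cdots B_m$ directions. Here
$$B_1\cdots B_m=2^{j_\kappa+j_1+\dots+j_m}.$$
Apply Lemma 3.3(a) to the variables outside $L\cup\{\kappa\}$, whose degree bounds are constant on the chain. Then apply Lemma 3.3(b) to the $d-1$ variables set aside. The resulting cost is bounded by (3.19), as required.

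*The lower bound.* Let
$$J:=\Big\{\mathbf j\ge0:\ j_i=N\text{ on }L,\quad\sum_Kj_i=N,\quad j_i=0\text{ on }H\Big\},\qquad\mathbf j^*:=(N,\dots,N).$$
Then $|J|$ is comparable to $N^{\nu-1}$. On $J$ we have $|\mathbf j|=(m+d+1)N$ and $\mathbf r\cdot\mathbf j=\alpha(m+1)N$. Choose the least $N\ge1$ with
$$n\le\eta_1|J|2^{(m+1)N}.$$
Lemma 3.6 and (3.11) give $f=\sum_Jg_{\mathbf j}$ such that
$$\|f-G\|_q\ge c|J|^{1/2},\qquad G\in\Pi_{\phi;n}.$$

Let $\mathbf k\in\Gamma_{\mathbf r}$, and let $F\in L^{p'}$, where $1/p+1/p'=1$. By Bernstein's inequality and (3.11),
$$\Big|\int F\,D^{\mathbf k}f\Big|=\Big|\sum_{\mathbf j\in J}\int(V_{\mathbf j}F)\,D^{\mathbf k}g_{\mathbf j}\Big|\le c2^{\alpha(m+1)N}|J|^{1/2}\|F\|_{p'}.$$
Thus $\|f\|_{\Gamma_{\mathbf r},p}\le c2^{\alpha(m+1)N}|J|^{1/2}$, and
$$E_{\phi;n}(\Gamma_{\mathbf r},p,q)\ge c2^{-\alpha(m+1)N}.$$
By the choice of $N$, $2^{(m+1)N}$ is comparable to $n/(\log n)^{\nu-1}$. This proves (2.4). ■

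**Proof of Proposition 2.3.** Let $S$ be the set of exponents of the monomials in $\bigcup_{|\mathbf j|\le N}\mathcal B(\mathbf j)$. It is downward closed and has at most $c2^NN^{s-1}$ elements. For $\mathbf k\in S$, uniformly on the cube,
$$\partial_1^{|\mathbf k|}\phi(\mathbf b)\,\mathbf x^{\mathbf k}=\lim_{\delta\to0}\delta^{-|\mathbf k|}\sum_{0\le\mathbf a\le\mathbf k}(-1)^{|\mathbf k-\mathbf a|}\binom{\mathbf k}{\mathbf a}\phi\big(\mathbf b+\delta(\mathbf a\cdot\mathbf x)\mathbf e_1\big).$$
All these differences use the same $|S|$ neurons. Now (3.2) with $u=rN$ gives (2.8).

For the reverse inequality, let
$$\Omega:=\Big\{\mathbf k\in\mathbf Z^s:\ k_i\ge1,\ \prod_ik_i\le2^N\Big\}.$$
Its size is comparable to $2^NN^{s-1}$. Take the least $N$ with $|\Omega|\ge n$. By Khintchine's inequality, the signs in $f:=\sum_{\mathbf k\in\Omega}\pm\cos(2\pi\mathbf k\cdot\mathbf x)$ can be chosen so that
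$$\|f\|_{\Gamma_{\mathbf r},p}\le c2^{rN}|\Omega|^{1/2}.$$

The integral operator on $[-1/2,1/2]^s$ with kernel $f(\mathbf x+\mathbf y)$ has $2|\Omega|$ singular values equal to $1/2$. If $G$ is a network with exponential activation function, the kernel $G(\mathbf x+\mathbf y)$ has rank at most $n$. The squared Hilbert–Schmidt distance between the two kernels is therefore at least $|\Omega|/4$. It is at most $\|f-G\|_2^2$, because the density of $\mathbf x+\mathbf y$ is at most $1$. Hence $E_{\phi;n}(\Gamma_{\mathbf r},p,p)\ge c2^{-rN}$ for $p\ge2$. ■

## 4. Conclusions.

For $d<s$ and $1<q\le p<\infty$, we have found the best order of approximation by generalized translation networks on every Sobolev class of positive integer mixed smoothness, including the power of the logarithm. For the norm printed in [12] and $2\le p<\infty$, both ends of the range allowed by the hypotheses of that paper are now determined. The least favorable activation function gives $n^{-r}(\log n)^{(s-1)r}$, and the most favorable gives $n^{-rs/(s-d)}$.

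The upper bounds in Theorems 2.1 and 2.2 describe the limits of the architecture and are not practical algorithms. They use an artificial activation function and unbounded thresholds that depend on the target. We have not determined the logarithmic factor for $q=1$ or $p=\infty$ when $\nu\ge1$, nor for a general $\Gamma$ with $\nu\ge1$. We make no claim about the conjecture in [12] for the isotropic class and a prescribed activation function, such as the squashing function.
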